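# A Short Proof of the Strong Law for Gaussian Hierarchical Local Regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Hierarchical local regression (HLR) estimates its global parameters from a sum $J$ of local marginal log-likelihoods, taken over $M$ layers of kernels that each partition the $N$ observations. Sadegh and Öjelund gave a strong law for $J$ when $M=O(N^{1/2-1/\alpha_0})$ for some $\alpha_0\ge1$. We give a short, self-contained proof that also yields a rate. For independent Gaussian data with bounded means and variances, and for bounded kernel weights, model precisions and global mean function, $J-E\{J\}=O(M\sqrt{N\log N})$ almost surely at each fixed parameter value. Hence $N^{-1}(J-E\{J\})\to0$ almost surely on the larger range $M=o(\sqrt{N/\log N})$. The proof rests on one identity for quadratic polynomials, used twice. It needs no limit theorem for weighted sums, no quoted concentration inequality, and no diagonalization.

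**Keywords:** Hierarchical local regression, Strong law of large numbers, Marginal likelihood, Gaussian decoupling.

## 1 Introduction

A kernel estimate is unreliable where observations are scarce, and one remedy is to shrink it towards a global parametric model. The HLR method of Sadegh & Öjelund (n.d.) does this by giving each local mean a Gaussian prior with globally parameterized mean and variance. The global parameters maximize a sum $J$ of local marginal log-likelihoods. A closely related construction, with likelihoods combined over disjoint cells, appears in Hjort (2026). In HLR the kernels may overlap, so the terms of $J$ are dependent. The main theoretical result of Sadegh and Öjelund, their Proposition 1, is that $J$ still obeys a strong law if the overlap grows slowly enough.

Their proof, the only one we know of, treats one layer of disjoint kernels at a time. It expands the likelihood, separates four random weighted sums, checks square summability for each array of weights, and applies a theorem of Chow & Lai (1973). It then adds the remainders from a growing number of layers, which requires them to be small uniformly. Another possible route is to split $J$ into a quadratic form and a linear form, estimate their coefficients, and quote the Hanson–Wright inequality (Rudelson & Vershynin, 2013; Ziemann, 2025). That leaves the probabilistic work to the quoted inequality, whose cited proofs pass through a spectral decomposition and estimates for weighted chi-squared sums.

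The argument below handles all layers, and the linear and quadratic terms, at once. After an affine normalization, $J$ is a quadratic polynomial $Q$ in the noise with $0\le Q(\boldsymbol z)\le N+|\boldsymbol z|^2$. Its coefficients are never needed. The identity

$$Q(\boldsymbol u+\boldsymbol v)-Q(\boldsymbol u-\boldsymbol v)=2\nabla Q(\boldsymbol u)^\top\boldsymbol v$$

bounds the gradient of $Q$ when $\boldsymbol v$ is half that gradient, and bounds the fluctuations of $Q$ when $\boldsymbol u$ and $\boldsymbol v$ are Gaussian.

The individual devices are known. Comparing with an independent copy and passing to the sum and difference is the usual decoupling of Gaussian quadratic forms (Arcones & Giné, 1993; see Bednorz, Martynek, & Meller, 2026, for a recent use). It is the quadratic counterpart of the Maurey–Pisier rotation argument (Pisier, 1986). Bounding a gradient by means of nonnegativity is the idea behind the inequality of Glaeser (1963). Our contribution is to show that these devices, together with one crude bound on the likelihood, make up a complete proof of the strong law.

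Section 2 sets up the model and states the result. Section 3 examines its limits and gives two extensions, and Section 4 concludes. The whole proof is in the appendix and does not depend on Section 3.

## 2 Motivation and Formulation

The design points $\boldsymbol x_1,\dots,\boldsymbol x_N$ are non-random, and the responses are

$$y_i=\bar\mu_i+\bar\sigma_i\epsilon_i,\qquad i=1,\dots,N, \tag{2.1}$$

with deterministic $\bar\mu_i,\bar\sigma_i$ and independent standard Gaussian $\epsilon_i$. Expectations of functions of the data refer to (2.1). The model below serves only to define $J$ and need not be true. We write $|\cdot|$ for the Euclidean norm.

**Local assumptions:** Let $S$ be a finite, non-random set of kernel centers, indexed by $j$. Kernel $j$ gives observation $i$ the weight $w_{ij}\ge0$. Put $I_j=\{i:w_{ij}>0\}$ and let $n_j$ be its size. Empty kernels are discarded, so $n_j\ge1$. Write $\sigma_j^2>0$ for the model noise variance at center $j$, and $a_{ij}=w_{ij}/\sigma_j^2$. The likelihood of a local mean $\phi$ is

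$$(2\pi\sigma_j^2)^{-n_j/2}\exp\Big(-\frac12\sum_{i\in I_j}a_{ij}(y_i-\phi)^2\Big).$$

**Global assumptions:** The local mean at center $j$ has the prior $\mathcal N(f_j,\eta_j^2)$. Here $f_j$ and $\eta_j^2>0$ are the values at that center of the global mean function $f(\cdot;\boldsymbol\theta)$ and the global variance function.

**Estimation of the global parameters:** Integrating the likelihood against the prior gives the local marginal log-likelihood

$$L_j=\text{const}+\log\int e^{-q_j(\boldsymbol y,\phi)/2}\,d\phi,\qquad q_j(\boldsymbol y,\phi)=\sum_{i\in I_j}a_{ij}(y_i-\phi)^2+\frac{(\phi-f_j)^2}{\eta_j^2}. \tag{2.2}$$

Throughout, "const" denotes a term that does not depend on $\boldsymbol y=(y_1,\dots,y_N)^\top$. The centers are divided into layers $S_1,\dots,S_M$. The kernels of each layer have disjoint supports and cover all the observations, so every $i$ belongs to exactly $M$ of the sets $I_j$. The estimation criterion is

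$$J=\sum_{j\in S}L_j=\sum_{m=1}^M\sum_{j\in S_m}L_j. \tag{2.3}$$

**Asymptotic behavior:** Fix any value of the global parameters and let $N\to\infty$. The kernels, the layers and their number $M$ may all change with $N$.

**Proposition 1** *Let the data follow (2.1). Suppose that $\bar\mu_i$, $\bar\sigma_i$, $w_{ij}$, $\sigma_j^{-2}$, $\eta_j^{-2}$ and $f_j$ are bounded uniformly in $i$, $j$ and $N$. Choose $B\ge1$, independent of $N$, such that*

$$\bar\mu_i^2+\bar\sigma_i^2\le B,\qquad a_{ij}\le B,\qquad f_j^2/\eta_j^2\le B. \tag{2.4}$$

*Then for $N\ge27$,*

$$P\Big\{|J-E\{J\}|>10B^2M\sqrt{N\log N}\Big\}\le 2N^{-2}. \tag{2.5}$$

*Consequently $J-E\{J\}=O(M\sqrt{N\log N})$ almost surely, and*

$$N^{-1}J-N^{-1}\sum_{j\in S}E\{L_j\}\xrightarrow{\text{a.s.}}0 \tag{2.6}$$

*whenever $M=o(\sqrt{N/\log N})$. In particular, (2.6) holds if $M=O(N^{\frac12-\frac1{\alpha_0}})$ for some $\alpha_0\ge1$.*

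**Proof:** Given in the appendix.

**Remark 1** Sadegh and Öjelund print the conclusion as $N^{-1}J\to\sum_jE\{L_j\}$. The right side lacks a factor $N^{-1}$ and depends on $N$. Their equations (A.4) and (A.5) show that (2.6) is what is meant. Independence and bounded weights are explicit in their proof. A restriction on $f$ enters tacitly, in their last square summability estimate. Section 3.1 shows that the result is false without some such restriction, and Section 3.2 covers the unbounded $f$ for which their estimate holds.

**Remark 2** The original statement also bounds $\sigma_j^2$ and $\eta_j^2$ from above and requires the number of kernels in every layer to tend to infinity. Proposition 1 needs none of these conditions.

## 3 Applications

### 3.1 Kernels holding one observation each

Let $x_i=i$, let the $y_i$ be independent $\mathcal N(0,1)$, and put $\sigma_j=\eta_j=1$. Take the indicator of $[-\frac14,\frac14]$ as kernel, and give layer $m$ the centers $i+m/(8M)$, $i=1,\dots,N$. Each kernel holds a single observation $y_i$, and

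$$L_j=-\tfrac12\log(4\pi)-\tfrac14(y_i-f_j)^2.$$

**Normalization:** Take $f=0$ and $M=1$. Then $N^{-1}J\to-\frac12\log(4\pi)-\frac14$ almost surely, while $\sum_jE\{L_j\}\to-\infty$. So the second factor $N^{-1}$ in (2.6) is necessary.

**Growth of the global mean:** Take $f(x)=x$ and $M=1$. Then

$$\frac{J-E\{J\}}N=-\frac1{4N}\sum_i(y_i^2-1)+\frac1{2N}\sum_i\big(i+\tfrac18\big)y_i.$$

The first term tends to zero, and the second is Gaussian with variance at least $N/12$. So (2.6) can fail for unrestricted $f$, even in probability.

**Number of layers:** Take $f=0$ and $M=\lceil\sqrt N\rceil$. Then $N^{-1}(J-E\{J\})=-\frac M{4N}\sum_i(y_i^2-1)$, which converges in distribution to $\mathcal N(0,\frac18)$. So the range of $M$ in Proposition 1 is optimal up to the logarithmic factor.

### 3.2 Unbounded global mean functions

Let $M=o(\sqrt{N/\log N})$ and keep all the hypotheses except the bound on $f$. With $d_j=\eta_j^{-2}+\sum_ia_{ij}$,

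$$\min_\phi q_j=\sum_ia_{ij}y_i^2+\eta_j^{-2}f_j^2-d_j^{-1}\Big(\eta_j^{-2}f_j+\sum_ia_{ij}y_i\Big)^2.$$

Let $J_0$ be the criterion with $f$ replaced by zero. By (A.1) below,

$$J-E\{J\}=J_0-E\{J_0\}+G_N,\qquad G_N=\sum_{j\in S}\frac{f_j}{\eta_j^2d_j}\sum_ia_{ij}\bar\sigma_i\epsilon_i.$$

Proposition 1 applies to $J_0$. Thus, for arbitrary $f$, (2.6) holds if and only if $G_N/N\to0$ almost surely. The variable $G_N$ is centered Gaussian, say with standard deviation $\tau_N$, so $P\{|G_N|>2\tau_N\sqrt{\log N}\}\le2N^{-2}$. By the Borel–Cantelli lemma, $\tau_N=O(M\sqrt N)$ is therefore sufficient.

The estimate on which the original proof relies is $\sum_{j\in S_m}(\zeta_j\kappa_j/d_j)^2=O(N)$, uniformly in $m$, where $\zeta_j^2=\sum_ia_{ij}^2\bar\sigma_i^2$ and $\kappa_j=\eta_j^{-2}f_j+\sum_ia_{ij}\bar\mu_i$. This implies our sufficient condition. Indeed, the $j$th term of $G_N$ has standard deviation at most $\zeta_j|\kappa_j|/d_j+\zeta_j\sup_i|\bar\mu_i|$. The terms within a layer are independent and $\sum_{j\in S_m}\zeta_j^2=O(N)$. Each layer thus has standard deviation $O(\sqrt N)$, and $\tau_N=O(M\sqrt N)$ by the triangle inequality.

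### 3.3 Local polynomial models

Replace the local constant by $\boldsymbol h_{ij}^\top\boldsymbol\phi$, with non-random regressors $\boldsymbol h_{ij}$ and a prior $\boldsymbol\phi\sim\mathcal N(\boldsymbol f_j,\Lambda_j)$, where $\Lambda_j$ is positive definite. The Hessian of $q_j$ in $\boldsymbol\phi$ is positive definite and free of $\boldsymbol y$, so (A.1) still holds and the minimizer is still affine in $\boldsymbol y$. The rest of the proof uses only $q_j\ge0$ and the value of $q_j$ at $\boldsymbol\phi=\boldsymbol 0$. Proposition 1 therefore holds under (2.4) with $\boldsymbol f_j^\top\Lambda_j^{-1}\boldsymbol f_j$ in place of $f_j^2/\eta_j^2$, and with no bound on the regressors.

## 4 Conclusion

For independent Gaussian data and under the bounds (2.4), the strong law for the HLR criterion follows from two facts: the criterion is quadratic in the noise, and each observation is counted $M$ times. The resulting proof gives a finite-sample bound and allows $M=o(\sqrt{N/\log N})$. Like the original result, it concerns a fixed parameter value. Consistency of the maximizer of $J$ is a separate question that we have not addressed.

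## References

Arcones, M. A. & Giné, E. (1993). On decoupling, series expansions, and tail behavior of chaos processes. *Journal of Theoretical Probability*, **6**, 101–122.

Bednorz, W., Martynek, R., & Meller, R. (2026). A Gaussian chain-rule proof of the Banach-space Hanson–Wright bound. arXiv:2609.23147.

Chow, Y. S. & Lai, T. L. (1973). Limiting behavior of weighted sums of independent random variables. *The Annals of Probability*, **1**(5), 810–824.

Glaeser, G. (1963). Racine carrée d'une fonction différentiable. *Annales de l'Institut Fourier*, **13**(2), 203–210.

Hjort, N. L. (2026). Local Bayesian regression. arXiv:2602.22203 (the year is that of the arXiv posting).

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, pp. 167–241. Springer.

Rudelson, M. & Vershynin, R. (2013). Hanson–Wright inequality and sub-gaussian concentration. *Electronic Communications in Probability*, **18**(82), 1–9.

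Sadegh, P. & Öjelund, H. (n.d.). Hierarchical local regression. Manuscript, Department of Mathematical Modeling, Technical University of Denmark.

Ziemann, I. (2025). An elementary proof of the Hanson–Wright inequality. arXiv:2509.00881.

## Appendix: proof of Proposition 1

**Reduction to a quadratic polynomial:** As a function of $\phi$, $q_j$ is a quadratic whose leading coefficient is positive and free of $\boldsymbol y$. Completing the square in (2.2) gives

$$L_j=\text{const}-\tfrac12\min_\phi q_j(\boldsymbol y,\phi). \tag{A.1}$$

The minimizer is affine in $\boldsymbol y$, so the minimum is a polynomial of degree at most two in $\boldsymbol y$.

For $\boldsymbol z\in\mathbb R^N$ put $y_i=\bar\mu_i+\bar\sigma_iz_i$, so that $y_i^2\le B(1+z_i^2)$ by the Cauchy–Schwarz inequality. Comparing the minimum with the value at $\phi=0$, and using $I_j\ne\emptyset$ and $B\ge1$, we get

$$0\le\min_\phi q_j\le\sum_{i\in I_j}a_{ij}y_i^2+\frac{f_j^2}{\eta_j^2}\le2B^2\sum_{i\in I_j}(1+z_i^2).$$

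Now sum over $j$. Each $i$ is counted $M$ times, so $J=\text{const}-B^2M\,Q(\boldsymbol\epsilon)$, where $Q$ is a polynomial of degree at most two with

$$0\le Q(\boldsymbol z)\le N+|\boldsymbol z|^2\qquad\text{for all }\boldsymbol z\in\mathbb R^N. \tag{A.2}$$

**The gradient:** Put $\boldsymbol g=\frac12\nabla Q$. Since $Q$ has degree at most two,

$$Q(\boldsymbol u+\boldsymbol v)-Q(\boldsymbol u-\boldsymbol v)=4\,\boldsymbol g(\boldsymbol u)^\top\boldsymbol v. \tag{A.3}$$

Taking $\boldsymbol v=\boldsymbol g(\boldsymbol u)$ and using (A.2) gives $4|\boldsymbol v|^2\le Q(\boldsymbol u+\boldsymbol v)\le N+2|\boldsymbol u|^2+2|\boldsymbol v|^2$. Hence

$$|\boldsymbol g(\boldsymbol u)|^2\le N+|\boldsymbol u|^2. \tag{A.4}$$

**The fluctuations:** Let $\boldsymbol U,\boldsymbol V\in\mathbb R^N$ be independent vectors with i.i.d. $\mathcal N(0,\frac12)$ coordinates. Then $\boldsymbol U+\boldsymbol V$ and $\boldsymbol U-\boldsymbol V$ are jointly Gaussian, uncorrelated and standard, so they are independent copies of $\boldsymbol\epsilon$. Write $X=Q(\boldsymbol\epsilon)-E\{Q(\boldsymbol\epsilon)\}$. For real $t$ with $t^2\le\frac18$,

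$$\begin{aligned}
E\{e^{tX}\}&\le E\big\{e^{tQ(\boldsymbol U+\boldsymbol V)-tQ(\boldsymbol U-\boldsymbol V)}\big\}&&\text{by Jensen's inequality in the second copy,}\\
&=E\big\{e^{4t^2|\boldsymbol g(\boldsymbol U)|^2}\big\}&&\text{by (A.3), integrating over }\boldsymbol V,\\
&\le e^{4t^2N}(1-4t^2)^{-N/2}&&\text{by (A.4), integrating over }\boldsymbol U,\\
&\le e^{8t^2N}&&\text{since }(1-s)^{-1/2}\le e^s\text{ for }0\le s\le\tfrac12.
\end{aligned}$$

For $N\ge27$ the values $t=\pm\sqrt{(\log N)/N}$ satisfy $t^2\le\frac18$. Markov's inequality, applied with each sign, yields

$$P\big\{|X|>10\sqrt{N\log N}\big\}\le2e^{8\log N-10\log N}=2N^{-2}.$$

This is (2.5), because $J-E\{J\}=-B^2MX$. By the Borel–Cantelli lemma, almost surely

$$N^{-1}|J-E\{J\}|\le10B^2M\sqrt{(\log N)/N}\qquad\text{for all large }N.$$

The right side tends to zero when $M=o(\sqrt{N/\log N})$, which proves (2.6). ∎
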